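\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ot}{\tilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Pf}{Pf}

\title{$\{-1,0,1\}$-APSP with Cancellations\\ and the Target-Correlation Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a nonsingular $n\times n$ matrix whose entries are linear combinations of $x^{-1}$, $1$ and $x$ over a field. The \emph{algebraic $\{-1,0,1\}$-APSP} problem asks for the lowest exponent of $x$ in the Laurent expansion of every entry of $A^{-1}$. It contains all-pairs shortest paths (APSP) in directed graphs with weights in $\{-1,0,1\}$ and no negative cycles. In general, however, terms cancel and the triangle inequality fails. The best previous bound that we know of is the $\Ot(n^3)$ cost of writing down $A^{-1}$.

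We give a Monte Carlo algorithm that solves the problem with $O(n^{2.8+\eps})$ field operations, over any field and for any fixed $\eps>0$. It is a reduction to the \emph{target-correlation product}, in which each of $n^2$ pairs of vectors must be correlated at its own prescribed shift, followed by a truly subcubic algorithm for that product.

The same randomized bound follows for the degrees of all cofactors of a nonsingular polynomial matrix of constant degree. In undirected graphs with bounded positive integer weights, it follows for the all-pairs weights of shortest odd simple paths, of shortest even simple paths, and of shortest simple paths through a constant number of prescribed edges.
\end{abstract}

\section{Introduction}

Many all-pairs problems ask for the lowest terms of a matrix inverse. Let $\F$ be a field. A nonzero rational function $f\in\F(x)$ has an expansion $f=cx^t+(\text{higher powers of }x)$ with $c\ne0$. We call $\ord f=t$ its \emph{order} and $c$ its \emph{lowest coefficient}, and we set $\ord 0=\infty$.

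\begin{definition}[Algebraic APSP]
In the \emph{algebraic APSP} problem with weight bound $W\ge1$, we are given a nonsingular matrix $A=\sum_{t=-W}^{W}A_tx^t$ with $A_t\in\F^{n\times n}$. We must output $\ord (A^{-1})_{ij}$ for all $i,j$. The case $W=1$ is \emph{algebraic $\{-1,0,1\}$-APSP}.
\end{definition}

The whole inverse can be computed with $\Ot(Wn^3)$ operations~\cite{JV05,ZLS15}.\footnote{The notation $\Ot$ hides factors polylogarithmic in the input size, and $\omega$ is the exponent of square matrix multiplication. It is known that $\omega\le 9/4$~\cite{Ope26,ABZ26}.} This is nearly optimal for inversion, since the inverse generally has $\Theta(Wn^3)$ coefficients. One row costs $\Ot(Wn^\omega)$ operations~\cite{Sto03}. Although algebraic APSP has only $n^2$ outputs, we know of no earlier truly subcubic algorithm for it, even for $W=1$. Two kinds of instances show where the difficulty lies.

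\paragraph{Instances without cancellation.}
Take a directed graph with weights in $\{-1,0,1\}$ and no negative cycles. Let $A=I-Q$, where $q_{ij}=y_{ij}x^{w(i,j)}$ for each edge $(i,j)$ and the $y_{ij}$ are distinct indeterminates. Then $\ord(A^{-1})_{ij}$ is the distance from $i$ to $j$.

Alon, Galil and Margalit~\cite{AGM97} solved this case in $\Ot(n^{(3+\omega)/2})$ time. Zwick's algorithm~\cite{Zwi02} takes $n^{2.5+o(1)}$ time with current bounds on rectangular multiplication~\cite{Uzn26,ABZ26}. Alman and Vassilevska Williams~\cite{AV26} recently improved on Zwick's bound, and also made APSP with polynomially bounded weights truly subcubic. Barr, Kopelowitz, Porat and Roditty~\cite{BKPR19} reduced $\{-1,0,1\}$-APSP to logarithmically many \emph{target}-(min,max)-products, in which every pair of vertices is asked a single question about its own target value. All of these algorithms depend on the triangle inequality for distances.

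\paragraph{Instances with cancellation.}
For $A=I-xM$, with $M$ an arbitrary matrix, the problem asks for the least $t$ with $(M^t)_{ij}\ne0$. Short walks from $i$ to $j$ may cancel one another, so this number can be far larger than the graph distance. Substituting $1/x$ for $x$ turns algebraic APSP into the problem of finding the degrees of all cofactors of a polynomial matrix. That problem arises in the study of differential-algebraic equations, and Iwata and Takamatsu~\cite{IT09} treated it for mixed polynomial matrices.

Cancellation is also how algebraic graph algorithms discard invalid solutions, for matchings~\cite{Lov79} and for simple paths through prescribed elements~\cite{BHT12,Wah13}. Cygan, Gabow and Sankowski~\cite{CGS15} use such matrices to compute the diameter of an undirected graph with negative weights and no negative cycles in $\Ot(Wn^\omega)$ time. For the diameter it suffices to test all pairs against one common threshold. To find all the orders we need a separate threshold for each pair.

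\subsection{Our Results and Algorithmic Overview}

Throughout, $\eps>0$ is an arbitrary constant. We count field operations and word operations at unit cost; see Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Over any field, algebraic APSP has a Monte Carlo algorithm that is correct with high probability and uses
\[
\Ot\big(Wn^{2.8+\eps}+(Wn)^{\omega+\eps}\big)
\]
operations. The algorithm also returns the lowest coefficient of every nonzero entry of $A^{-1}$. In particular, algebraic $\{-1,0,1\}$-APSP takes $O(n^{2.8+\eps})$ operations.
\end{theorem}

No genericity is assumed of $A$. With $\omega\le9/4$, the bound is polynomially below $Wn^3$ whenever $W\le n^{0.6-\delta}$ for a constant $\delta>0$.

Our plan follows~\cite{BKPR19}: we reduce to a product with a target matrix, and then design an algorithm for that product. Ours must keep track of cancellation. For $u,v\in\F^N$, indexed from $0$ and extended by zeros, define the \emph{correlation at shift $t$} by
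\[
(u\star v)(t)=\sum_{a\ge0}u[a]\,v[a+t].
\]

\begin{definition}[Target-correlation product]
In the \emph{target-correlation product} problem we are given vectors $u_1,\dots,u_n,v_1,\dots,v_n\in\F^N$ and a target matrix $T\in\{0,\dots,N-1\}^{n\times n}$. We must output $c_{ij}=(u_i\star v_j)(t_{ij})$ for all $i,j$.
\end{definition}

The reduction is proved in Section~\ref{sec:reduction}.

\begin{theorem}\label{thm:reduction}
Let $D=(2W+1)n$. Algebraic APSP can be solved, with high probability, using $O(\log^2D)$ target-correlation products with $N=2D$ and $\Ot(D^{\omega+\eps})$ further operations.
\end{theorem}

It is known that the Frobenius form expresses entries of matrix powers as correlations; this was used for distance oracles in~\cite{SW17,KS23}. We add one observation. To find orders between $\ell$ and $2\ell$, we may annihilate every Frobenius block of size at most $\ell$. The surviving blocks then fit into a single correlation of length $2D$. This step plays the role of Zwick's bridging sets.

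\paragraph{An algorithm for the target-correlation product.}
Computing the $n^2$ inner products directly costs $O(Nn^2)$. Tabulating every shift of every pair by fast polynomial multiplication costs essentially the same. In Section~\ref{sec:target} we beat both.

\begin{theorem}\label{thm:target}
Suppose that $N\ge n$ and that we are given a nonzero $\alpha\in\F$ of multiplicative order at least $256n$. Then the target-correlation product can be computed deterministically with $\Ot(Nn^{1.8+\eps})$ operations.
\end{theorem}

Theorems~\ref{thm:reduction} and~\ref{thm:target} together give Theorem~\ref{thm:main}. The algorithm cuts the full table into $n^{1/5}$ parts, permutes the address bits of each part differently, and computes only the sum of the parts. A pair that reads this sum gets its own answer plus an unwanted contribution from every other part. The permutations make these contributions factor, so they are cheap to compute and subtract.

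Adding several products together and then subtracting cheap corrections goes back to Pan's trilinear aggregation~\cite{Pan80}. Our arrangement of the sums is inspired by coded caching~\cite{MN14} and by decompositions into induced matchings~\cite{AMS12}. The closest algorithmic precedent is~\cite{AV26}, which answers queries to a thin matrix product after preprocessing that is cheaper than writing the product down. We borrow that goal, but use neither their construction nor their theorems.

\paragraph{Applications.}
The next corollary uses standard encodings and is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:apps}
Each of the following can be computed, with high probability, using $O(n^{2.8+\eps})$ operations. All weights are integers of absolute value $O(1)$.
\begin{enumerate}
\item The degrees of all cofactors of a nonsingular $n\times n$ polynomial matrix of constant degree.
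\item For all pairs $u\ne v$ in an undirected $n$-vertex graph with positive weights, the least weight of a simple $u$--$v$ path that has a prescribed parity of edges and contains each of $O(1)$ prescribed edges.
\item For all pairs $u\ne v$ in a weighted $n$-vertex graph $G$ that has a perfect matching, the least weight of a perfect matching of $G-u-v$.
\item Given $O(n)$ weighted pairs of vectors in $\F^n$, some $n/2$ of which form a basis, and vectors $z_1,\dots,z_n$: for all $i\ne j$, the least weight of $n/2-1$ pairs that form a basis together with $z_i$ and $z_j$.
\end{enumerate}
\end{corollary}

We do not improve the bound for ordinary directed $\{-1,0,1\}$-APSP. Whether the algebraic problem can be solved equally fast remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The field.}
We assume that we can sample uniformly from a set $\Omega\subseteq\F\setminus\{0\}$ of size $D^c$, where $D=(2W+1)n$ and $c$ is a large enough constant. A finite field that is too small is replaced by an extension of degree $O(\log D)$. This costs a polylogarithmic factor and changes no orders.

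Fewer than $r^2$ field elements have multiplicative order below $r$. A random element of $\Omega$ therefore serves, with high probability, as the $\alpha$ of Theorem~\ref{thm:target}. Over finite fields of polynomial size our operation counts are running times on a word RAM, up to polylogarithmic factors. We make no claim about bit complexity over $\mathbb{Q}$.

\paragraph{Polynomials and matrices.}
For polynomials of degree $d$, multiplication, division, multipoint evaluation and interpolation take $\Ot(d)$ operations. So does extending a linear recurrence of order $d$ by $O(d)$ terms~\cite{GG13}. The inverse, kernel and image of a $d\times d$ matrix take $O(d^{\omega+\eps})$ operations. We need two further results.

\begin{lemma}[Frobenius form~\cite{Sto01}]\label{lem:frob}
Given $M\in\F^{d\times d}$, one can compute with $O(d^{\omega+\eps})$ operations monic polynomials $f_1\mid f_2\mid\dots\mid f_r$ and a change of basis that identifies the row space $\F^d$ with $\bigoplus_b\F[z]/(f_b)$, such that multiplication by $M$ becomes multiplication by $z$.
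\end{lemma}

\begin{lemma}[{\cite[Theorem 1.2]{ABZ26}; see also~\cite{Uzn26}}]\label{lem:rect}
We have $\omega(1,\frac12,1)=2$. That is, an $s^2\times s$ matrix and an $s\times s^2$ matrix over $\F$ can be multiplied by a bilinear algorithm with $O(s^{4+\eps})$ operations.
\end{lemma}

Run over $\F[x]$, the same algorithm multiplies matrices whose entries have degree below $h$ with $\Ot(s^{4+\eps}h)$ operations. Lemma~\ref{lem:rect} is not needed to get a subcubic bound. The older estimate $\omega(1,\frac12,1)<2.05$~\cite{LU18} gives the exponent $2.82$ in place of $2.8$.

\section{Reducing Algebraic APSP to the Target-Correlation Product}\label{sec:reduction}

\subsection{Canonical Systems}

A \emph{system} is a triple $(B,M,C)$ of matrices over $\F$ of sizes $n\times d$, $d\times d$ and $d\times n$, where $d\le D$. It defines the sequence $BM^tC$ for $t\ge0$. The next lemma is the classical Weierstrass decomposition. It handles negative exponents with one system and nonnegative exponents with another.

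\begin{lemma}\label{lem:systems}
With high probability, $\Ot(D^{\omega+\eps})$ operations suffice to compute systems $(B_0,M_0,C_0)$ and $(B_1,M_1,C_1)$, with $M_0$ nilpotent, such that
\[
A^{-1}=\sum_{t\ge0}x^{W-1-t}B_0M_0^tC_0+\sum_{t\ge0}x^{W+t}B_1M_1^tC_1 .
\]
\end{lemma}

\begin{proof}
Write $P=x^WA=\sum_{t=0}^{2W}P_tx^t$. For a vector $b$, consider the equations
\[
\sum_{t=0}^{2W}P_ty_t=b,\qquad y_t-xy_{t-1}=0\quad(1\le t\le2W).
\]
Their unique solution is $y_t=x^tP^{-1}b$. Their matrix is therefore a nonsingular $D\times D$ matrix $E+xH$, with $E$ and $H$ constant, whose inverse has $P^{-1}$ as its top left block.

For random $\beta\in\Omega$, the matrix $E+\beta H$ is invertible with probability at least $1-D/|\Omega|$. Put $G=(E+\beta H)^{-1}H$ and $Q=I-\beta G$, so that
\[
E+xH=(E+\beta H)(Q+xG).
\]
Compute $Q^D$ and pass to a basis adapted to $\F^D=\ker Q^D\oplus\operatorname{im}Q^D$. In this basis $Q=Q_0\oplus Q_1$, where $Q_0$ is nilpotent and $Q_1$ is invertible. Also $G=(I-Q)/\beta=G_0\oplus G_1$, where $G_0$ is invertible and commutes with $Q_0$. Set $M_0=-G_0^{-1}Q_0$, which is nilpotent, and $M_1=-Q_1^{-1}G_1$. Then
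\[
(Q_0+xG_0)^{-1}=\sum_{t\ge0}x^{-1-t}M_0^tG_0^{-1},\qquad
(Q_1+xG_1)^{-1}=\sum_{t\ge0}x^{t}M_1^tQ_1^{-1}.
\]
Absorb the constant factors, the change of basis and the selection of the top left block into $B_0,C_0,B_1,C_1$. The lemma follows from $A^{-1}=x^WP^{-1}$.
\end{proof}

For each pair $(i,j)$ we now need the \emph{last} $t$ with $(B_0M_0^tC_0)_{ij}\ne0$ and the \emph{first} $t$ with $(B_1M_1^tC_1)_{ij}\ne0$. When they exist, both are less than $D$, by nilpotency and by the Cayley--Hamilton theorem respectively.

\subsection{The Reduction Algorithm}

We search the ranges $[\ell,2\ell)$ for $\ell=1,2,4,\dots$. Each range is represented by one family of correlations.

\begin{lemma}\label{lem:bridge}
After preprocessing a system $(B,M,C)$ with $O(D^{\omega+\eps})$ operations, the following can be done for any $1\le\ell<D$ with $\Ot(nD)$ operations. We compute a monic polynomial $g$ of degree $\ell$ and vectors $u_1,\dots,u_n,v_1,\dots,v_n\in\F^{2D}$ such that
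\[
(u_i\star v_j)(t)=\big(B\,g(M)M^t\,C\big)_{ij}\qquad\text{for all $i,j$ and all }0\le t<\ell .
\]
If $M$ is nilpotent then $g=z^\ell$.
\end{lemma}

\begin{proof}
The preprocessing applies Lemma~\ref{lem:frob} and rewrites $B$ and $C$ in the new basis. Let $d_b=\deg f_b$. Call block $b$ \emph{long} if $d_b>\ell$, and \emph{short} otherwise. Let $f$ be the polynomial of the last short block, or $f=1$ if there is none, and set $g=z^{\ell-\deg f}f$. The polynomial of every short block divides $g$, so $g(M)$ vanishes on all short blocks. If $M$ is nilpotent then $f$ is a power of $z$, and so $g=z^\ell$.

Consider a long block $b$. Row $i$ of $Bg(M)$ has a component $p_{ib}=\sum_{a<d_b}p_{ib}[a]z^a$ in $\F[z]/(f_b)$. Column $j$ of $C$ restricts to a linear functional $\varphi_{jb}$ on $\F[z]/(f_b)$. Hence
\[
\big(B\,g(M)M^t\,C\big)_{ij}=\sum_{b\text{ long}}\ \sum_{a<d_b}p_{ib}[a]\;\varphi_{jb}(z^{a+t}).
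\]
Give each long block its own segment of $2d_b$ consecutive positions. In this segment, $u_i$ holds the $d_b$ coefficients of $p_{ib}$ followed by $d_b$ zeros, and $v_j$ holds $\varphi_{jb}(z^0),\dots,\varphi_{jb}(z^{2d_b-1})$. The segments have total length at most $2D$, and we pad with zeros. For $a<d_b$ and $t<\ell<d_b$ we have $a+t<2d_b$. So the shift never carries a nonzero entry of $u_i$ out of its segment, and the sum above equals $(u_i\star v_j)(t)$.

Computing $p_{ib}$ takes one multiplication by $g$ modulo $f_b$. The values $\varphi_{jb}(z^a)$ for $a<d_b$ are entries of $C$, and the others follow from the recurrence with characteristic polynomial $f_b$. Each of these tasks costs $\Ot(d_b)$, for a total of $\Ot(nD)$.
\end{proof}

\paragraph{Locating a nonzero shift.}
A target-correlation product inspects one shift per pair. Random hashing lets it inspect a whole interval of shifts.

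\begin{lemma}\label{lem:search}
Let $u_1,\dots,u_n,v_1,\dots,v_n\in\F^{2D}$ and $\ell<D$. With high probability, $O(\log D)$ target-correlation products and $\Ot(nD)$ further operations find, for every pair $(i,j)$, the smallest and the largest $t\in[0,\ell)$ with $(u_i\star v_j)(t)\ne0$, or report that there is no such $t$.
\end{lemma}

\begin{proof}
Pick $\xi\in\Omega$ at random. In one backward scan of each $v_j$, compute
$\tilde v_j[a]=\sum_{a'\ge a}\xi^{a'-a}v_j[a']$. Then
$(u_i\star\tilde v_j)(t)=\sum_{r\ge t}\xi^{r-t}(u_i\star v_j)(r)$. So for $0\le t<t'\le\ell$,
\[
(u_i\star\tilde v_j)(t)-\xi^{t'-t}(u_i\star\tilde v_j)(t')=\sum_{r=t}^{t'-1}\xi^{r-t}(u_i\star v_j)(r).
\]
The right side is zero if $u_i\star v_j$ vanishes on $[t,t')$. Otherwise it is a nonzero polynomial in $\xi$ of degree less than $D$. By a union bound, with probability at least $1-n^2D^3/|\Omega|$ the left side decides correctly, for every pair and every interval, whether the correlation vanishes on that interval.

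Two target-correlation products evaluate the left side for all pairs, each pair with an interval of its own choice. All $n^2$ binary searches can therefore run together, in $O(\log D)$ rounds.
\end{proof}

\begin{algorithm}[ht]
\caption{\texttt{Algebraic-APSP}$(A,W)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $(B_0,M_0,C_0)$ and $(B_1,M_1,C_1)$ by Lemma~\ref{lem:systems}.
\STATE Set $\mathit{last}_{ij}\gets0$ where $(B_0C_0)_{ij}\ne0$, and $\mathit{first}_{ij}\gets0$ where $(B_1C_1)_{ij}\ne0$. Leave the other values undefined.
\FOR{$\ell=1,2,4,\dots$ with $\ell<D$}
\STATE Apply Lemmas~\ref{lem:bridge} and~\ref{lem:search} to $(B_0,M_0,C_0)$. For each pair that has a largest nonzero shift $t<\ell$, set $\mathit{last}_{ij}\gets\ell+t$.\label{line:last}
\STATE Apply them to $(B_1,M_1,C_1)$. For each pair with $\mathit{first}_{ij}$ undefined that has a smallest nonzero shift $t<\ell$, set $\mathit{first}_{ij}\gets\ell+t$.\label{line:first}
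\ENDFOR
\STATE For each pair, output $W-1-\mathit{last}_{ij}$ if it is defined, otherwise $W+\mathit{first}_{ij}$ if it is defined, and otherwise $\infty$.
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness.}
Algorithm~\ref{alg:main} gives the whole reduction. In Line~\ref{line:last} we have $g=z^\ell$, so the correlation at shift $t$ equals $(B_0M_0^{\ell+t}C_0)_{ij}$. The ranges $[\ell,2\ell)$ cover $[1,D)$ in increasing order. Hence the final value of $\mathit{last}_{ij}$ is correct.

For Line~\ref{line:first}, fix a pair and write $e_r=(B_1M_1^rC_1)_{ij}$. Let $r^*$ be the first index with $e_{r^*}\ne0$, or $\infty$ if there is none. Assume inductively that when round $\ell$ starts, $\mathit{first}_{ij}$ equals $r^*$ if $r^*<\ell$ and is undefined otherwise.

Suppose $r^*\ge\ell$. Since $z^tg$ is monic of degree $\ell+t$, the correlation at shift $t<\ell$ is $e_{\ell+t}$ plus a linear combination of the $e_r$ with $r<\ell+t$. It is therefore zero if $\ell+t<r^*$, and equal to $e_{r^*}$ if $\ell+t=r^*$. So the round sets $\mathit{first}_{ij}=r^*$ if $r^*<2\ell$, and leaves it undefined otherwise. This completes the induction, and by Lemma~\ref{lem:systems} the output is $\ord(A^{-1})_{ij}$.

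In both lines, the correlation at the recorded shift is the corresponding coefficient of $(A^{-1})_{ij}$. One more target-correlation product per line and round thus gives the lowest coefficients.

\paragraph{Time cost.}
Lemma~\ref{lem:systems} and the two preprocessing steps cost $\Ot(D^{\omega+\eps})$. Each of the $O(\log D)$ rounds uses $O(\log D)$ target-correlation products and $\Ot(nD)$ further operations. This proves Theorem~\ref{thm:reduction}.

\section{An Algorithm for the Target-Correlation Product}\label{sec:target}

We now prove Theorem~\ref{thm:target}. Pad the instance with zeros so that $n=2^{10m}$ for an integer $m\ge1$, and so that $N\ge n$ still holds. This increases $n$ and $N$ by a factor of at most $2^{10}$. Set
\[
s=2^{2m}=n^{1/5},\qquad K=2^{8m}=s^4,\qquad h=\lceil 2N/K\rceil=O(N/s^4).
\]
The order of $\alpha$ is at least $K$, so $\alpha^0,\dots,\alpha^{K-1}$ are distinct.

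\paragraph{From shifts to weights.}
Write $t_{ij}=q_{ij}K/2+r_{ij}$ with $0\le r_{ij}<K/2$, and let $\gamma_{ij}=\alpha^{r_{ij}}$. For a polynomial $F$, let $\lambda_{ij}(F)$ be its coefficient of $x^{h-1+q_{ij}}$.

\begin{lemma}\label{lem:weights}
With $\Ot(nN)$ operations we can compute polynomials $U_{ik},V_{jk}\in\F[x]$ of degree less than $h$, for all $i,j$ and $0\le k<K$, such that
\begin{equation}\label{eq:weights}
c_{ij}=\sum_{k=0}^{K-1}\gamma_{ij}^{\,k}\,\lambda_{ij}(U_{ik}V_{jk}).
\end{equation}
\end{lemma}

\begin{proof}
For $0\le p<h$, define scalars $\hat u_{ikp}$ and $\hat v_{jkp}$ by
\[
\hat u_{ikp}=\sum_{a<K/2}u_i[pK/2+a]\,\alpha^{ka},\qquad
v_j[pK/2+a]=\sum_{k<K}\hat v_{jkp}\,\alpha^{ka}\quad(0\le a<K).
\]
The first is a multipoint evaluation and the second is an interpolation, both at $\alpha^0,\dots,\alpha^{K-1}$. Together they cost $\Ot(nhK)=\Ot(nN)$. For $p\ge h$ the second identity holds with $\hat v_{jkp}=0$. Since $a+r_{ij}<K$ whenever $a<K/2$,
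\[
c_{ij}=\sum_{p<h}\ \sum_{a<K/2}u_i[pK/2+a]\;v_j[(p+q_{ij})K/2+a+r_{ij}]
=\sum_{k<K}\alpha^{kr_{ij}}\sum_{p<h}\hat u_{ikp}\,\hat v_{j,k,p+q_{ij}} .
\]
Take $U_{ik}=\sum_{p<h}\hat u_{ikp}x^{h-1-p}$ and $V_{jk}=\sum_{p<h}\hat v_{jkp}x^p$.
\end{proof}

If all the products $U_{ik}V_{jk}$ were tabulated, \eqref{eq:weights} would cost only $K$ lookups per pair. But there are $n^2K=s^{14}$ such products, and we can afford to store only $s^{13}$ polynomials.

\paragraph{Classes.}
Write the indices as $i=(i_1,i_2,a)$ and $j=(j_1,j_2,b)$, where
\[
i_1,j_1\in\{0,1\}^{m},\qquad i_2,j_2\in\{0,1\}^{4m},\qquad a,b\in\{0,1\}^{5m}.
\]
The \emph{class} of the pair $(i,j)$ is $(i_1,j_1)$. There are $s$ classes, each with $s^9$ pairs. Every class $\sigma$ receives two sets $Y_\sigma,Z_\sigma\subseteq\{1,\dots,9m\}$ of size $4m$. For two such sets define $\langle Y,Y'\rangle=\max(|Y\cap Y'|,2m)$, and for distinct classes define
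\[
\Delta_{\tau\sigma}=2^{\langle Y_\tau,Y_\sigma\rangle+\langle Z_\tau,Z_\sigma\rangle}.
\]
Note that $\Delta_{\tau\sigma}$ is a multiple of $s^2$. The next lemma says that on average it need not be much larger. Its proof is a counting argument, given in Appendix~\ref{app:sets}.

\begin{lemma}\label{lem:sets}
In $\Ot(s^{11})$ time one can deterministically choose the sets so that $\sum_{\tau\ne\sigma}\Delta_{\tau\sigma}=O(m^2s^4)$.
\end{lemma}

\paragraph{The table.}
Let $y,z\in\{0,1\}^{9m}$. Each class $\sigma=(\sigma_1,\sigma_2)$ reads these two words in its own way. Let $k_\sigma(y,z)\in[0,K)$ be the number whose $8m$ binary digits are the bits of $y$ in $Y_\sigma$ followed by the bits of $z$ in $Z_\sigma$. Let $a_\sigma(y)$ and $b_\sigma(z)$ be the remaining $5m$ bits of $y$ and of $z$. Define
\[
U^\sigma(i_2,y,z)=U_{(\sigma_1,i_2,a_\sigma(y)),\,k_\sigma(y,z)},\qquad
V^\sigma(j_2,y,z)=V_{(\sigma_2,j_2,b_\sigma(z)),\,k_\sigma(y,z)} .
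\]
The algorithm computes and stores all the polynomials
\[
S(i_2,j_2,y,z)=\sum_{\sigma}U^\sigma(i_2,y,z)\,V^\sigma(j_2,y,z).
\]
For fixed $(y,z)$ this is the product of an $s^2\times s$ matrix, indexed by $(i_2,\sigma)$, and an $s\times s^2$ matrix, indexed by $(\sigma,j_2)$.

\paragraph{Answering a pair.}
Let $i=(i_1,i_2,a)$ and $j=(j_1,j_2,b)$, and let $\tau$ be their class. Define
\[
\Phi_{ij}=\{(y,z):a_\tau(y)=a,\ b_\tau(z)=b\}.
\]
For every class $\sigma$, define its \emph{contribution} to the pair as
\begin{equation}\label{eq:contribution}
R^\sigma_{ij}=\sum_{(y,z)\in\Phi_{ij}}\gamma_{ij}^{\,k_\tau(y,z)}\,\lambda_{ij}\big(U^\sigma(i_2,y,z)\,V^\sigma(j_2,y,z)\big).
\end{equation}
The algorithm outputs
\begin{equation}\label{eq:output}
\sum_{(y,z)\in\Phi_{ij}}\gamma_{ij}^{\,k_\tau(y,z)}\,\lambda_{ij}\big(S(i_2,j_2,y,z)\big)\;-\;\sum_{\sigma\ne\tau}R^\sigma_{ij}.
\end{equation}
The first sum is read from the table. The following lemma, which is the main step, supplies the second.

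\begin{lemma}\label{lem:correction}
Let $\sigma\ne\tau$. The values $R^\sigma_{ij}$ for all $s^9$ pairs $(i,j)$ of class $\tau$ can be computed with $\Ot(s^{9+\eps}\Delta_{\tau\sigma}h)$ operations.
\end{lemma}

\begin{proof}
Fix a set $Y^*$ with $Y_\tau\cap Y_\sigma\subseteq Y^*\subseteq Y_\tau$ and $|Y^*|=\langle Y_\tau,Y_\sigma\rangle$. Fix $Z^*$ in the same way. Given $a$ and $b$, an element $(y,z)$ of $\Phi_{ij}$ is determined by the bits of $y$ in $Y_\tau$ and the bits of $z$ in $Z_\tau$, and these bits are arbitrary. Split them into three strings:
\begin{itemize}
\item $e$, the bits of $y$ in $Y^*$ and of $z$ in $Z^*$, which takes $\Delta_{\tau\sigma}$ values;
\item $f$, the bits of $y$ in $Y_\tau\setminus Y^*$, which takes at most $2^{2m}=s$ values;
\item $g$, the bits of $z$ in $Z_\tau\setminus Z^*$, which takes at most $s$ values.
\end{itemize}

The positions of $f$ lie outside $Y_\sigma$, and those of $g$ lie outside $Z_\sigma$. So $k_\sigma(y,z)$ depends on neither $f$ nor $g$. Moreover, $a_\sigma(y)$ does not depend on $g$, and $b_\sigma(z)$ does not depend on $f$. We may therefore write
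\[
U^\sigma(i_2,y,z)=F_{i_2ab}(f,e),\qquad V^\sigma(j_2,y,z)=G_{j_2ab}(g,e).
\]
The number $k_\tau(y,z)$ is the sum of the place values of its nonzero bits, so it has the form $\kappa_0(e)+\kappa_1(f)+\kappa_2(g)$. Since $\lambda_{ij}$ is linear, \eqref{eq:contribution} factors as
\begin{equation}\label{eq:factor}
R^\sigma_{ij}=\sum_e\gamma_{ij}^{\,\kappa_0(e)}\,\lambda_{ij}\big(\bar F_{ij}(e)\,\bar G_{ij}(e)\big),
\end{equation}
where
\[
\bar F_{ij}(e)=\sum_f\gamma_{ij}^{\,\kappa_1(f)}F_{i_2ab}(f,e),\qquad
\bar G_{ij}(e)=\sum_g\gamma_{ij}^{\,\kappa_2(g)}G_{j_2ab}(g,e).
\]

To compute the polynomials $\bar F_{ij}(e)$, fix one of the $s^7$ triples $(i_2,a,b)$ and let $j_2$ range over its $s^2$ values. The polynomial $F_{i_2ab}(f,e)$ does not depend on $j_2$. The required polynomials are thus the entries of the matrix product
\[
\big(\gamma_{ij}^{\,\kappa_1(f)}\big)_{j_2,\,f}\ \cdot\ \big(F_{i_2ab}(f,e)\big)_{f,\,e}.
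\]
This product has $s^2$ rows, inner dimension at most $s$, and $\Delta_{\tau\sigma}$ columns. It splits into $\Delta_{\tau\sigma}/s^2$ products of the shape in Lemma~\ref{lem:rect}, so it costs $\Ot(s^{2+\eps}\Delta_{\tau\sigma}h)$. Over all triples the cost is $\Ot(s^{9+\eps}\Delta_{\tau\sigma}h)$. The polynomials $\bar G_{ij}(e)$ are computed symmetrically, by fixing $(j_2,a,b)$ and letting $i_2$ vary.

Finally, each term of~\eqref{eq:factor} needs one coefficient of a product of two polynomials of degree less than $h$, and one power of $\gamma_{ij}$. It costs $\Ot(h)$, and there are $s^9\Delta_{\tau\sigma}$ terms in all.
\end{proof}

\paragraph{Correctness.}
By the definition of $S$ and the linearity of $\lambda_{ij}$, the first sum in~\eqref{eq:output} equals $\sum_\sigma R^\sigma_{ij}$. The output is therefore $R^\tau_{ij}$. The map $k_\tau$ is a bijection from $\Phi_{ij}$ to $\{0,\dots,K-1\}$. For $(y,z)\in\Phi_{ij}$ with $k_\tau(y,z)=k$, we have $U^\tau(i_2,y,z)=U_{ik}$ and $V^\tau(j_2,y,z)=V_{jk}$. Hence $R^\tau_{ij}$ is the right side of~\eqref{eq:weights}, which is $c_{ij}$.

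\paragraph{Time cost.}
Lemmas~\ref{lem:weights} and~\ref{lem:sets} cost $\Ot(nN+s^{11})$. The table takes one matrix product for each of the $2^{18m}=s^9$ choices of $(y,z)$, for a total of $\Ot(s^{13+\eps}h)$. The first sums in~\eqref{eq:output} read one coefficient from each of $K$ table entries per pair, and cost $\Ot(n^2K)=\Ot(s^{14})$. By Lemmas~\ref{lem:sets} and~\ref{lem:correction}, the contributions cost
\[
\sum_{\tau\ne\sigma}\Ot\big(s^{9+\eps}\Delta_{\tau\sigma}h\big)=\Ot(s^{13+\eps}h).
\]
Since $h=O(N/s^4)$ and $N\ge n=s^5$, every term is $\Ot(Ns^{9+\eps})\le\Ot(Nn^{1.8+\eps})$. This proves Theorem~\ref{thm:target}.

\appendix

\section{Proof of Lemma~\ref{lem:sets}}\label{app:sets}

Fix a $4m$-subset $Y'$ of $\{1,\dots,9m\}$, and let $Y$ range over all $4m$-subsets. The sum $\sum_Y2^{|Y\cap Y'|}$ is the coefficient of $w^{4m}$ in $(1+2w)^{4m}(1+w)^{5m}$. All coefficients of this polynomial are nonnegative, so dividing by $w^{4m}$ and setting $w=3/5$ gives
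\[
\sum_Y2^{|Y\cap Y'|}\le\big((11/3)^4(8/5)^5\big)^m<1896^m .
\]
The term with index $4m$ is the largest of the $9m+1$ terms in the expansion of $(4/9+5/9)^{9m}$. Hence
\[
\binom{9m}{4m}\ge\frac1{9m+1}\Big(\frac{9^9}{4^45^5}\Big)^m>\frac{484^m}{9m+1}.
\]
Since $1896<4\cdot484$, the average of $2^{|Y\cap Y'|}$ is at most $(9m+1)4^m=(9m+1)s$. Also $2^{\langle Y,Y'\rangle}\le2^{|Y\cap Y'|}+s$, so the average of $2^{\langle Y,Y'\rangle}$ is at most $(9m+2)s$.

Choose the sets one class at a time. If $Y_\tau$ and $Z_\tau$ are independent and uniform, the expected sum of $\Delta_{\tau\sigma}$ over the earlier classes $\sigma$ is at most $(9m+2)^2s^3$. Try all of the at most $2^{18m}=s^9$ choices of $(Y_\tau,Z_\tau)$, at a cost of $\Ot(s)$ each, and keep one that minimizes this sum. Over all classes this takes $\Ot(s^{11})$ time, and it yields
$\sum_{\tau\ne\sigma}\Delta_{\tau\sigma}\le2(9m+2)^2s^4$. \qed

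\section{Proof of Corollary~\ref{cor:apps}}\label{app:cor}

Each item is one application of Theorem~\ref{thm:main}, to a matrix of size $O(n)$ with $W=O(1)$. Where a determinant is needed, it costs $\Ot(n^{\omega+\eps})$ operations~\cite{Sto03}.

Items 2--4 use indeterminates $y_e$. Each of the $O(n^2)$ relevant orders is determined by the lowest coefficients of a numerator and a denominator, and these are polynomials of degree $O(n)$ in the $y_e$. By the Schwartz--Zippel lemma, substituting random elements of $\Omega$ preserves all these orders with high probability.

\paragraph{Item 1.}
Let $P$ be the given matrix and put $A(x)=P(1/x)$. By Cramer's rule, the $(j,i)$ cofactor of $P$ has degree $\deg\det P-\ord(A^{-1})_{ij}$.

\paragraph{Item 2.}
We use cancellation in characteristic $2$, as in~\cite{BHT12,Wah13}. Suppose that $k$ edges are prescribed. Give each edge $e$ a label $g_e\in\mathbb{Z}_2^{k+1}$, whose first $k$ coordinates indicate which prescribed edge it is, if any, and whose last coordinate is $1$. A simple path meets the requirements exactly when its labels sum to one particular element $g^*$.

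Work in the group algebra of $\mathbb{Z}_2^{k+1}$, with basis elements $[g]$. Let $Q$ be the symmetric matrix with $q_{uv}=y_ex^{w(e)}[g_e]$ for each edge $e=uv$, and zeros elsewhere. Consider the principal minor $\mu(X)$ of $I+Q$ on a vertex set $X$. A permutation and its inverse contribute equal terms, so only involutions survive. Since $[g]^2=1$,
\[
\mu(X)=\sum_{\text{matchings }M\text{ within }X}\ \prod_{e\in M}y_e^2x^{2w(e)}.
\]
Thus $\mu(X)$ involves no labels, and it is $1$ modulo $x$ because the weights are positive. For $u\ne v$, Cramer's rule gives
\[
\big((I+Q)^{-1}\big)_{uv}=\sum_{\text{simple $u$--$v$ paths }\pi}\frac{\mu(V\setminus V(\pi))}{\mu(V)}\prod_{e\in\pi}y_ex^{w(e)}[g_e],
\]
where $V$ is the vertex set. Distinct paths have distinct monomials $\prod_e y_e$. So the order of the coefficient of $[g^*]$ is the least weight of a path that meets the requirements.

Replace each $[g]$ by its permutation matrix in the regular representation. This gives a matrix of size $2^{k+1}n$ that is the identity modulo $x$, and hence nonsingular. The coefficients of $[g^*]$ are entries of its inverse.

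\paragraph{Item 3.}
Let $A$ be the skew-symmetric matrix with entries $\pm y_ex^{w(e)}$, and let $\nu$ denote the least weight of a perfect matching. Then $\ord\det A=2\nu(G)$. The entry $(A^{-1})_{uv}$ is, up to sign, the Pfaffian of $A$ without rows and columns $u,v$, divided by $\Pf A$. Hence $\ord(A^{-1})_{uv}=\nu(G-u-v)-\nu(G)$, as in~\cite{CGS15}.

\paragraph{Item 4.}
Let the pairs be $(a_e,b_e)$, and write $a\wedge b=ab^\top-ba^\top$. Put $A=\sum_ey_ex^{w(e)}\,a_e\wedge b_e$. After the random substitution, forming $A$ takes $O(1)$ matrix products. The Pfaffian of $A$ has one monomial $\prod_e y_ex^{w(e)}$, with a nonzero coefficient, for each set of $n/2$ pairs that forms a basis~\cite{Lov79}. For a new indeterminate $y$,
\[
\Pf(A+y\,z_i\wedge z_j)=\Pf(A)\,\big(1\pm y\,z_i^\top A^{-1}z_j\big).
\]
Comparing the coefficients of $y$ shows that the required weight is $\frac12\ord\det A+\ord(z_i^\top A^{-1}z_j)$. Let $Z$ be the matrix with columns $z_1,\dots,z_n$. Then $Z^\top A^{-1}Z$ is the top right block of the inverse of
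\[
\begin{pmatrix}I&Z^\top&0\\0&A&Z\\0&0&I\end{pmatrix},
\]
and we apply Theorem~\ref{thm:main} to this matrix. \qed

\end{document}
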